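\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\alph*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\B{\mathbb B}
\newcommand\LL{\mathcal L}
\newcommand\KK{\mathcal K}
\newcommand\oY{\overline Y}
\newcommand\tto{\rightrightarrows}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
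\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}

\title{On derivative criteria for primal-dual error bounds\\ and the scope of noncriticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benko and Mehlitz have shown that the primal-dual error bound known as semi-isolated calmness holds precisely if the reference multiplier is noncritical and the multiplier mapping has two calmness-type properties. We determine when these two properties can be removed. For systems governed by a maximally hypomonotone mapping, and thus for composite problems with an arbitrary convex or continuously prox-regular outer function, we remove both on the relative interior of the multiplier set. There, the error bound is equivalent to a condition on a single graphical derivative, which also yields its exact modulus. No such criterion exists on the relative boundary. Without any structure, one of the two properties can still be dropped at a generic multiplier.
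We then characterize, among the continuously prox-regular and twice epi-differentiable outer functions, those for which both properties hold for all smooth data. The conditions are local polyhedrality of one value of the subdifferential, parabolic regularity, and a chain rule for the second subderivative. For $C^2$-decomposable functions, with no nondegeneracy imposed, noncriticality is equivalent to the error bound for all data if and only if this single subdifferential is polyhedral near the multiplier.
\end{abstract}

\noindent\textbf{MSC (2020)}\quad 49J52 $\cdot$ 49J53 $\cdot$ 90C30 $\cdot$ 90C31

\section{Introduction}\label{sec:introduction}

When a stationary point $\bar x$ of an optimization problem has more than one Lagrange multiplier, the local analysis of Newton-type and augmented Lagrangian methods usually rests on the estimate
\[
	\norm{x-\bar x}+\dist(y,\oY)\leq\kappa\norm{p-\bar p}.
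\]
Here, $\oY$ is the set of multipliers at $\bar x$ for the reference parameter $\bar p$, and $(x,y)$ is any primal-dual pair for the parameter $p$ which lies close to $(\bar x,\bar y)$, where $\bar y\in\oY$ is fixed. In nonlinear programming, this error bound holds exactly if $\bar y$ is noncritical, see \cite{Izmailov2005,IzmailovSolodov2012,IzmailovSolodov2015}. The merit of this equivalence is that noncriticality is a condition on one derivative at one point.

Benko and Mehlitz \cite{BenkoMehlitz2026} recently studied the question for an arbitrary set-valued mapping $M$ which assigns primal-dual pairs to parameters. Their main result, \cite[Theorem~3.4]{BenkoMehlitz2026}, splits the error bound into three parts: noncriticality, calmness of the multiplier mapping, and a weak inner calmness of that mapping. The last two parts concern the behavior of $M$ on a whole neighborhood and may be hard to check. In \cite{BenkoMehlitz2026}, they are verified for two classes of composite problems, and the identification of further classes is posed as an open problem.

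The first part of the present paper removes these conditions from the theorem. Suppose that $M$ is generated by a maximally hypomonotone mapping, as happens for the stationarity system of every continuously prox-regular parametric problem. Theorem~\ref{thm:abstract} states that, for each $\bar y$ in the relative interior of $\oY$, the error bound is equivalent to
\begin{equation}\label{eq:criterion}
	DM(\bar p,(\bar x,\bar y))(0)\subset\{0\}\times T_{\oY}(\bar y),
\end{equation}
where $DM$ is the graphical derivative, and it computes the best constant $\kappa$ from $DM$. Thus, the Levy--Rockafellar criterion for isolated calmness extends to nonunique multipliers. Neither calmness, closedness, reducibility, nor any second-order differentiability is assumed. The same theorem shows that, for a completely arbitrary $M$ with closed graph, weak inner calmness can be omitted at a generic multiplier.

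In the second part, we admit all multipliers and turn to the composite problem
\begin{equation}\label{eq:CP}\tag{CP}
	\min_{x\in\R^n}\quad f_0(x)+g(F(x))
\end{equation}
with smooth $f_0$ and $F$. Example~\ref{ex:boundary} shows that, on the relative boundary of $\oY$, the objects appearing in \eqref{eq:criterion} do not determine whether the error bound holds, even if $g$ is finite, convex, and semialgebraic. Conditions on $g$ are therefore unavoidable. For continuously prox-regular, twice epi-differentiable $g$, Theorem~\ref{thm:classification} gives conditions which are necessary and sufficient for both calmness-type properties to hold for all $f_0$ and $F$. Within this class, it solves the open problem from \cite{BenkoMehlitz2026} as far as conditions on $g$ alone are concerned. It also shows that noncriticality can imply the error bound for all data only if the set $\partial g(F(\bar x))$ is polyhedral near $\bar y$ and $g$ is parabolically regular in a suitable sense.

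Let us relate this to earlier work. If the whole graph of $\partial g$ is polyhedral, noncriticality and the error bound are equivalent by \cite[Theorem~4.9]{BenkoMehlitz2026}, which extends \cite{MordukhovichSarabi2018,Sarabi2022}. For $C^2$-cone reducible constraints, the equivalence was obtained in \cite[Theorem~5.6]{MordukhovichSarabi2019} under a calmness and a closedness assumption, and \cite[Theorem~4.11]{BenkoMehlitz2026} carries this over to nondegenerate $C^2$-decomposable functions. Other sufficient conditions for conic programs, partly of relative interior type, appear in \cite{LiuPan2018,ZhangZhang2018}. Hang and Sarabi \cite{HangSarabi2023} derive the error bound from calmness and a second-order sufficient condition, and Zheng and Ding \cite{ZhengDing2026} prove the equivalence for semidefinite programs under a joint error bound for the complementarity system. All of these results need a special structure of $g$, and we are not aware of one which shows that a structural property of $g$ is necessary. Our Corollary~\ref{cor:decomposable} contains \cite[Theorem~4.11]{BenkoMehlitz2026}. Those instances of \cite[Theorem~4.9]{BenkoMehlitz2026} where $g$ is not continuously prox-regular lie outside our classification.

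Several of our tools are borrowed. Measuring multipliers from a moving projection onto $\oY$ is a device from \cite{MordukhovichSarabi2019}, and the resulting limits form the semi-strict graphical derivative of \cite{HangSarabi2023}. The genericity statement follows Choquet's category argument \cite{Choquet1948}, and the necessity of polyhedrality relies on a theorem of Mirkil \cite{Mirkil1957}. The main new ingredients are Lemma~\ref{lem:transport}, which moves tangent vectors along the values of a monotone mapping, and the connectedness argument in Proposition~\ref{prop:necessity_P2}.

We proceed as follows. Section~\ref{sec:preliminaries} collects notation and facts about prox-regular functions. Section~\ref{sec:abstract} treats the abstract setting, and Section~\ref{sec:composite} deals with \eqref{eq:CP}. Some final comments are given in Section~\ref{sec:conclusions}.

\section{Notation and preliminaries}\label{sec:preliminaries}

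Our terminology is that of \cite{DontchevRockafellar2014,RockafellarWets1998}.

\subsection{Basic notation}

All spaces are Euclidean, $\B$ is the closed unit ball, and $I$ is the identity. For a set $\Omega$, we write $\cl\Omega$, $\cone\Omega$, $\Omega^\circ$, and $\delta_\Omega$ for its closure, generated cone, polar cone, and indicator function. The tangent and the limiting normal cone are $T_\Omega$ and $N_\Omega$, and $\partial$ is the limiting subdifferential. We call $\Omega$ \emph{convex (convex polyhedral) near} $\bar y\in\Omega$ if it agrees with a closed convex set (a convex polyhedron) on a neighborhood of $\bar y$. We write $\bar y\in\ri\Omega$ if $\bar y\in\Omega$ and $\Omega$ agrees with an affine subspace near $\bar y$. For convex sets, this is the usual relative interior.

Let $\Gamma$ be a set-valued mapping and $(\bar w,\bar\xi)\in\gph\Gamma$. The graphical derivative $D\Gamma(\bar w,\bar\xi)$ is the mapping with graph $T_{\gph\Gamma}(\bar w,\bar\xi)$. Mapping $\Gamma$ is \emph{calm} at $(\bar w,\bar\xi)$ if, for some $\kappa>0$, all $(w,\xi)\in\gph\Gamma$ near $(\bar w,\bar\xi)$ satisfy $\dist(\xi,\Gamma(\bar w))\leq\kappa\norm{w-\bar w}$.

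\subsection{Hypomonotone mappings and prox-regular functions}

We call $\Gamma\colon\R^N\tto\R^N$ \emph{maximally hypomonotone near} $(\bar w,\bar\xi)\in\gph\Gamma$ if, for some $\rho\geq0$, the graph of $\Gamma+\rho I$ agrees near $(\bar w,\bar\xi+\rho\bar w)$ with the graph of a maximally monotone mapping.

A proper, lower semicontinuous (lsc) function $\psi\colon\R^N\to\overline\R$ is \emph{continuously prox-regular} at $\bar w$ for $\bar\xi\in\partial\psi(\bar w)$ if there are $\varepsilon,r>0$ such that
\begin{equation}\label{eq:prox}
	\psi(w')\geq\psi(w)+\ip{\xi}{w'-w}-\tfrac r2\norm{w'-w}^2
\end{equation}
for all $w,w'\in\bar w+\varepsilon\B$ and $\xi\in\partial\psi(w)\cap(\bar\xi+\varepsilon\B)$. This is prox-regularity combined with subdifferential continuity. Convex and strongly amenable functions have this property, see \cite[Example~13.30, Proposition~13.32]{RockafellarWets1998}. The next lemma is known, see \cite{PoliquinRockafellar1996,Rockafellar2019}, and we include the short proof of the version we need.

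\begin{lemma}\label{lem:convexification}
	Let $\psi$ be continuously prox-regular at $0$ for $0$ with constants $\varepsilon,r$, let $\psi(0)=0$, and fix $\rho>r$. Then there is a proper, lsc, convex function $\hat\psi\geq0$ with $\hat\psi\leq\psi+\frac\rho2\norm{\cdot}^2$ on $\varepsilon\B$ such that the graphs of $\partial\hat\psi$ and $\partial\psi+\rho I$ agree near $(0,0)$. Moreover, $\hat\psi(w)=\psi(w)+\frac\rho2\norm{w}^2$ holds for all $(w,\zeta)\in\gph\partial\hat\psi$ near $(0,0)$.
\end{lemma}
\begin{proof}
	Let $\hat\psi$ be the biconjugate of $h:=\psi+\frac\rho2\norm{\cdot}^2+\delta_{\varepsilon\B}$. If $(w,\zeta)\in\gph(\partial\psi+\rho I)$ is close to the origin, then \eqref{eq:prox} gives
	\[
		\forall w'\in\R^N\colon\quad h(w')\geq h(w)+\ip{\zeta}{w'-w}+\tfrac{\rho-r}2\norm{w'-w}^2.
	\]
	The right-hand side is convex in $w'$, so it also minorizes $\hat\psi$. Hence, $\hat\psi(w)=h(w)$ and $(\partial\hat\psi)^{-1}(\zeta)=\{w\}$. In particular, $h\geq\hat\psi\geq\frac{\rho-r}2\norm{\cdot}^2$.

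	Conversely, for small $\zeta$, the function $h-\ip{\zeta}{\cdot}$ has a minimizer $w$, and $\norm w\leq2\norm\zeta/(\rho-r)$. Fermat's rule gives $\zeta\in\partial\psi(w)+\rho w$, so $w$ is the only element of $(\partial\hat\psi)^{-1}(\zeta)$ by the first part.
\end{proof}

After a translation and a tilt, the lemma shows that $\partial\psi$ is maximally hypomonotone near $(\bar w,\bar\xi)$ whenever $\psi$ is continuously prox-regular at $\bar w$ for $\bar\xi$.

\section{A derivative criterion in the abstract setting}\label{sec:abstract}

In this section, $M\colon\R^\ell\tto\R^n\times\R^m$ has a closed graph, and $(\bar p,\bar x)$ is fixed. We set
\[
	Y(p,x):=\{y\,|\,(x,y)\in M(p)\},\qquad \oY:=Y(\bar p,\bar x),
\]
and assume $\oY\neq\emptyset$. Once $\bar y\in\oY$ is chosen, $DY$ abbreviates $DY((\bar p,\bar x),\bar y)$.

\subsection{The error bound and its constituents}

For $\bar y\in\oY$, we consider the following properties.
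\begin{enumerate}[leftmargin=3.5em]
	\item[(EB)] There is $\kappa>0$ such that $\norm{x-\bar x}+\dist(y,\oY)\leq\kappa\norm{p-\bar p}$ holds for all $(p,x,y)\in\gph M$ near $(\bar p,\bar x,\bar y)$.
	\item[(NC)] If $(0,d^x)\in\dom DY$, then $d^x=0$.
	\item[(IC)] If $d^x\neq0$, and if there are $t_k\downarrow0$, $(d^p_k,d^x_k)\to(0,d^x)$, and $y_k\to\bar y$ with $y_k\in Y(\bar p+t_kd^p_k,\bar x+t_kd^x_k)$ for all $k$, then $(0,d^x)\in\dom DY$.
	\item[(C)] Mapping $Y$ is calm at $((\bar p,\bar x),\bar y)$.
	\item[(T)] We have $DY(0,0)\subset T_{\oY}(\bar y)$.
\end{enumerate}
Property (EB) is semi-isolated calmness, and (NC) is noncriticality of $\bar y$. By \cite[Lemma~2.2]{BenkoMehlitz2026}, (IC) is the weak inner calmness condition of that paper. The infimum of all constants $\kappa$ which work in (EB) is called the \emph{modulus} of the error bound. Our starting point is the following result.

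\begin{theorem}[{\cite[Theorem~3.4]{BenkoMehlitz2026}}]\label{thm:BM}
	Property \textup{(EB)} holds if and only if \textup{(NC)}, \textup{(IC)}, and \textup{(C)} hold.
\end{theorem}

The structure we are going to exploit is the following one.

\begin{definition}\label{def:hypomonotone_type}
	Mapping $M$ is \emph{of hypomonotone type} at $\bar y\in\oY$ if $\ell=n+m$, $\bar p=(0,0)$, and
	\[
		M(v,u)=\{(x,y)\,|\,(v,y)\in\Gamma(x,u)\}
	\]
	for some $\Gamma\colon\R^n\times\R^m\tto\R^n\times\R^m$ which is maximally hypomonotone near $((\bar x,0),(0,\bar y))$.
\end{definition}

\subsection{Removing the calmness-type conditions}

Let us state the first main result.

\begin{theorem}\label{thm:abstract}
	For $\bar y\in\oY$, consider the following statements.
	\begin{enumerate}
		\item The error bound \textup{(EB)} holds.
		\item Conditions \textup{(NC)} and \textup{(C)} hold.
		\item Conditions \textup{(NC)} and \textup{(T)} hold, i.e., \eqref{eq:criterion} is valid.
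	\end{enumerate}
	The implications $[\textup{(a)}\Longrightarrow\textup{(b)}\Longrightarrow\textup{(c)}]$ are always true, and the following converses hold.
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item Statements \textup{(a)} and \textup{(b)} are equivalent for all $\bar y$ in a dense $G_\delta$ subset of $\oY$.
		\item If $M$ is of hypomonotone type at $\bar y\in\ri\oY$, then \textup{(T)} is equivalent to \textup{(C)} and implies \textup{(IC)}. In particular, \textup{(a)}, \textup{(b)}, and \textup{(c)} are equivalent. Furthermore, the modulus of the error bound equals
		\begin{equation}\label{eq:modulus}
			\sup\bigl\{\norm{d^x}+\dist(d^y,T_{\oY}(\bar y))\,\big|\,d^y\in DY(d^p,d^x),\ \norm{d^p}\leq1\bigr\}.
		\end{equation}
	\end{enumerate}
\end{theorem}

The proof is given after three lemmas. They concern multipliers at which the base point of the graphical derivative may be moved within $\oY$ without creating new limits.

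\begin{definition}\label{def:steady}
	We call $\bar y\in\oY$ \emph{steady} if $d^y\in DY(d^p,d^x)$ holds whenever there are $t_k\downarrow0$, $(d^p_k,d^x_k,d^y_k)\to(d^p,d^x,d^y)$, and $y'_k\to\bar y$ such that, for all $k\in\N$,
	\[
		y'_k\in\oY,\qquad y'_k+t_kd^y_k\in Y(\bar p+t_kd^p_k,\bar x+t_kd^x_k).
	\]
\end{definition}

In the language of \cite{HangSarabi2023}, this says that the semi-strict graphical derivative of $Y$ equals $DY$.

\begin{lemma}\label{lem:steady}
	If $\bar y$ is steady, then \textup{(C)} implies \textup{(IC)}. If, additionally, $\oY$ is convex near $\bar y$, then \textup{(T)} implies \textup{(C)}, and the modulus of the error bound equals \eqref{eq:modulus}.
\end{lemma}
\begin{proof}
	Given $y_k\to\bar y$ and $t_k\downarrow0$, we always denote by $y'_k$ a point of $\oY$ nearest to $y_k$ and set $d^y_k:=(y_k-y'_k)/t_k$. Note that $y'_k\to\bar y$.

	Let (C) hold, and take sequences as in (IC). Then $d^y_k$ is bounded, and each of its cluster points lies in $DY(0,d^x)$ by steadiness. This proves (IC).

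	Now, let $\oY$ be convex near $\bar y$. Since $d^y_k\in N_{\oY}(y'_k)$, each cluster point $d^y$ of $d^y_k$ lies in $N_{\oY}(\bar y)=T_{\oY}(\bar y)^\circ$, so that
	\begin{equation}\label{eq:normal}
		\dist(d^y,T_{\oY}(\bar y))=\norm{d^y}.
	\end{equation}
	If (C) fails, there are points $(p_k,x_k,y_k)\to(\bar p,\bar x,\bar y)$ in $\gph M$ with
	\[
		t_k:=\dist(y_k,\oY)>k(\norm{p_k-\bar p}+\norm{x_k-\bar x}).
	\]
	Steadiness yields a unit vector $d^y\in DY(0,0)$ satisfying \eqref{eq:normal}, so (T) fails.

	Let $\sigma$ be the supremum in \eqref{eq:modulus}. If (EB) holds with constant $\kappa$, then $\sigma\leq\kappa$ follows by passing to tangent vectors, as $\oY$ is contained in $\bar y+T_{\oY}(\bar y)$ near $\bar y$. If (EB) fails for the constant $\kappa>0$, there are points $(p_k,x_k,y_k)\to(\bar p,\bar x,\bar y)$ in $\gph M$ with
	\[
		t_k:=\norm{x_k-\bar x}+\dist(y_k,\oY)>\kappa\norm{p_k-\bar p}.
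	\]
	Steadiness yields $d^y\in DY(d^p,d^x)$ with $\norm{d^p}\leq1/\kappa$, $\norm{d^x}+\norm{d^y}=1$, and \eqref{eq:normal}. Hence, $\sigma\geq\kappa$.
\end{proof}

The next lemma is an instance of Choquet's theorem on contingent and paratingent cones, see \cite{Choquet1948} and \cite[Section~4.5]{AubinFrankowska1990}.

\begin{lemma}\label{lem:generic}
	The set of steady multipliers contains a dense $G_\delta$ subset of $\oY$.
\end{lemma}
\begin{proof}
	For $j\in\N$ and a member $U$ of a countable base of the topology of $\R^\ell\times\R^n\times\R^m$, the set
	\[
		O_{U,j}:=\{y\in\oY\,|\,\exists t\in(0,1/j)\colon\,((\bar p,\bar x,y)+tU)\cap\gph Y\neq\emptyset\}
	\]
	is open in $\oY$. Its boundary in $\oY$ is, thus, closed and nowhere dense. By Baire's theorem, the points outside all these boundaries form a dense $G_\delta$ subset of $\oY$. Let $\bar y$ be such a point, and take sequences as in Definition~\ref{def:steady}. For each $U\ni(d^p,d^x,d^y)$ and each $j$, we have $y'_k\in O_{U,j}$ for large $k$, and so $\bar y\in O_{U,j}$. This means $d^y\in DY(d^p,d^x)$.
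\end{proof}

The decisive step is that monotonicity excludes exceptional points on the whole relative interior.

\begin{lemma}\label{lem:transport}
	Let $\Gamma\colon\R^N\tto\R^N$ be maximally hypomonotone near $(\bar w,\bar\xi)$, and let $L\subset\R^N$ be a subspace such that $\bar\xi+h\in\Gamma(\bar w)$ for all small $h\in L$. Suppose that $t_k\downarrow0$, $(a_k,b_k)\to(a,b)$, and $h_k\to0$ satisfy
	\[
		h_k\in L,\qquad\bar\xi+h_k+t_kb_k\in\Gamma(\bar w+t_ka_k)
	\]
	for all $k\in\N$. Then $b\in D\Gamma(\bar w,\bar\xi)(a)$.
\end{lemma}
\begin{proof}
	We may assume $(\bar w,\bar\xi)=(0,0)$. Passing from $\Gamma$ to $\Gamma+\rho I$ leaves $\Gamma(0)$ unchanged and turns $b_k$ and $b$ into $b_k+\rho a_k$ and $b+\rho a$. As the claim is local, we may therefore assume that $\Gamma$ is maximally monotone, that $L\cap2\delta\B\subset\Gamma(0)$ for some $\delta>0$, and that $\norm{h_k}\leq\delta$. We may also assume $h_k\neq0$ for all $k$, the claim being trivial if $h_k$ vanishes infinitely often.

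	By Minty's theorem, see \cite[Theorem~12.12]{RockafellarWets1998}, there are $\tilde a_k,\tilde b_k$ with
	\[
		t_k\tilde b_k\in\Gamma(t_k\tilde a_k),\qquad\tilde a_k+\tilde b_k=a_k+b_k.
	\]
	From $0\in\Gamma(0)$, we get $\ip{\tilde a_k}{\tilde b_k}\geq0$, so $\tilde a_k$ and $\tilde b_k$ are bounded. Set $e_k:=\delta h_k/\norm{h_k}$. Then $h_k+e_k$ and $-e_k$ belong to $\Gamma(0)$. Testing $(t_ka_k,h_k+t_kb_k)$ against $(0,h_k+e_k)$, and $(t_k\tilde a_k,t_k\tilde b_k)$ against $(0,-e_k)$, monotonicity gives
	\[
		\ip{a_k}{e_k}\leq t_k\ip{a_k}{b_k},\qquad
		-\ip{\tilde a_k}{e_k}\leq t_k\ip{\tilde a_k}{\tilde b_k}.
	\]
	Testing $(t_ka_k,h_k+t_kb_k)$ against $(t_k\tilde a_k,t_k\tilde b_k)$ and using $b_k-\tilde b_k=\tilde a_k-a_k$, we arrive at
	\[
		\norm{a_k-\tilde a_k}^2
		\leq\frac{\ip{a_k-\tilde a_k}{h_k}}{t_k}
		\leq\frac{\norm{h_k}}{\delta}\bigl(\ip{a_k}{b_k}+\ip{\tilde a_k}{\tilde b_k}\bigr)\to0.
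	\]
	Thus, $(\tilde a_k,\tilde b_k)\to(a,b)$, and $(a,b)$ is tangent to $\gph\Gamma$ at the origin.
\end{proof}

Note that no relation between the sizes of $h_k$ and $t_k$ is required above.

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
	Theorem~\ref{thm:BM} contains $[\textup{(a)}\Longrightarrow\textup{(b)}]$. If (C) holds and $d^y\in DY(0,0)$, then $\dist(\bar y+t_kd^y,\oY)=o(t_k)$ along some sequence $t_k\downarrow0$. Hence, (C) implies (T), which gives $[\textup{(b)}\Longrightarrow\textup{(c)}]$.

	Assertion (i) follows from Theorem~\ref{thm:BM} and Lemmas~\ref{lem:steady} and~\ref{lem:generic}. In the situation of (ii), take sequences as in Definition~\ref{def:steady} and write $d^p_k=(d^v_k,d^u_k)$. Lemma~\ref{lem:transport}, applied with
	\[
		L:=\{0\}\times T_{\oY}(\bar y),\quad h_k:=(0,y'_k-\bar y),\quad a_k:=(d^x_k,d^u_k),\quad b_k:=(d^v_k,d^y_k)
	\]
	for large $k$, shows that $\bar y$ is steady. Now, Lemma~\ref{lem:steady} and Theorem~\ref{thm:BM} yield (ii).
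\end{proof}

\subsection{Discussion}

If $\oY=\{\bar y\}$, then \eqref{eq:criterion} is the Levy--Rockafellar criterion, see \cite[Theorem~4E.1]{DontchevRockafellar2014}. In the absence of the variable $x$, Theorem~\ref{thm:abstract} says that a maximally monotone mapping $\Gamma$ is calm at $(\bar w,\bar\xi)$ with $\bar\xi\in\ri\Gamma(\bar w)$ if and only if $D\Gamma(\bar w,\bar\xi)(0)$ is the subspace parallel to $\Gamma(\bar w)$.

The theorem covers the stationarity system $(v,y)\in\partial\varphi(x,u)$ of the parametric problem of minimizing $\varphi(\cdot,u)-\ip{v}{\cdot}$, see \cite[Section~3.4]{BenkoMehlitz2026}, provided $\varphi$ is continuously prox-regular at $(\bar x,0)$ for $(0,\bar y)$. Indeed, $M$ is then of hypomonotone type by Lemma~\ref{lem:convexification}.

The requirement $\bar y\in\ri\oY$ restricts the choice of the multiplier, not the problem. If $M$ is of hypomonotone type at $\bar y$, then $\oY$ is convex near $\bar y$, so $\bar y$ is a limit of multipliers to which assertion (ii) applies. In particular, this requirement should not be confused with strict complementarity. A unique multiplier always satisfies it.

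The following example shows that hypomonotonicity cannot be omitted in (ii).

\begin{example}
	Let $\ell=n=m=1$ and $(\bar p,\bar x,\bar y):=(0,0,0)$. Define $M(0):=\{(x,y)\,|\,x(x-y^2)=0\}$ and $M(p):=\emptyset$ for $p\neq0$. Then $\oY=\R$, so (C) holds and $\bar y\in\ri\oY$. The tangent cone to $\gph M$ at the origin is $\{(0,0)\}\times\R$, so (NC) holds as well. The points $(y^2,y)\in M(0)$ violate (EB).
\end{example}

\section{Composite optimization}\label{sec:composite}

We now consider \eqref{eq:CP}. After specializing Theorem~\ref{thm:abstract} in Section~\ref{sec:setting}, we classify the outer functions in Section~\ref{sec:classification} and treat decomposable functions in Section~\ref{sec:decomposable}.

\subsection{The setting and a first consequence}\label{sec:setting}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:g}
	The function $g\colon\R^m\to\overline\R$ is proper and lsc, $\gph\partial g$ is closed, and $g$ is continuously prox-regular at $\bar z$ for $\bar y\in\partial g(\bar z)$ with constants $\varepsilon,r$.
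\end{assumption}

Let $\LL(x,y):=f_0(x)+\ip{y}{F(x)}$. We call $(f_0,F,\bar x)$ \emph{admissible data} if, for some $n\in\N$, the functions $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are twice continuously differentiable, $F(\bar x)=\bar z$, and $\nabla_x\LL(\bar x,\bar y)=0$. With such data, we associate $\bar p:=(0,0)$,
\[
	M(v,u):=\{(x,y)\,|\,\nabla_x\LL(x,y)=v,\ y\in\partial g(F(x)+u)\},
\]
and the matrices $A:=F'(\bar x)$ and $H:=\nabla^2_{xx}\LL(\bar x,\bar y)$. By \cite[Lemma~4.2]{BenkoMehlitz2026}, we have
\begin{equation}\label{eq:DY}
	\eta\in DY(d^v,d^u,d)\quad\Longleftrightarrow\quad Hd+A^\top\eta=d^v,\ \ \eta\in D(\partial g)(\bar z,\bar y)(Ad+d^u).
\end{equation}

\begin{corollary}\label{cor:composite}
	For admissible data with $\bar y\in\ri\oY$, the error bound \textup{(EB)} holds if and only if
	\[
		Hd+A^\top\eta=0,\ \ \eta\in D(\partial g)(\bar z,\bar y)(Ad)
		\quad\Longrightarrow\quad d=0,\ \ \eta\in T_{\oY}(\bar y).
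	\]
\end{corollary}
\begin{proof}
	For $\varphi(x,u):=f_0(x)+g(F(x)+u)$, the relation $(v,y)\in\partial\varphi(x,u)$ is equivalent to $(x,y)\in M(v,u)$, see \cite[Exercises~8.8 and~10.7]{RockafellarWets1998}. For such points and for $(x',u')$, all close to the reference points, \eqref{eq:prox} for $g$ gives
	\[
		\varphi(x',u')-\varphi(x,u)\geq\LL(x',y)-\LL(x,y)+\ip{y}{u'-u}-\tfrac r2\norm{F(x')-F(x)+u'-u}^2.
	\]
	A Taylor expansion of $\LL(\cdot,y)$ shows that $\varphi$ is continuously prox-regular at $(\bar x,0)$ for $(0,\bar y)$. Hence, $M$ is of hypomonotone type, and the claim follows from Theorem~\ref{thm:abstract} and \eqref{eq:DY}.
\end{proof}

This applies to every proper, lsc, convex $g$, and so to constraints $F(x)\in D$ with an arbitrary closed convex set $D$.

To handle the remaining multipliers, we use the difference quotients and the function
\[
	\Delta_t(y,w):=\frac{g(\bar z+tw)-g(\bar z)-t\ip yw}{t^2},\qquad
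	q(w):=\liminf_{t\downarrow0,\,w'\to w}\Delta_t(\bar y,w').
\]
Thus, $2q$ is the second subderivative of $g$ at $\bar z$ for $\bar y$. Recall that $g$ is \emph{twice epi-differentiable} there if $\Delta_t(\bar y,\cdot)$ epi-converges to $q$ as $t\downarrow0$.

The set $\Sigma:=\partial g(\bar z)\cap(\bar y+\varepsilon\B)$ is closed and convex, since it consists of those $\xi\in\bar y+\varepsilon\B$ for which $g$ satisfies \eqref{eq:prox} with $w:=\bar z$. Let $\KK:=N_\Sigma(\bar y)$ be the critical cone. From \eqref{eq:prox}, we get
\begin{equation}\label{eq:lower}
	\Delta_t(y',w)\geq\ip{y-y'}{w}/t-\tfrac r2\norm w^2
	\qquad\text{for all }y\in\Sigma,\ y'\in\R^m,\ tw\in\varepsilon\B.
\end{equation}
Hence, $q\geq-\frac r2\norm\cdot^2$, $q(0)=0$, and $\dom q\subset\KK$. If $g$ is twice epi-differentiable at $\bar z$ for $\bar y$, then $q+\frac r2\norm\cdot^2$ is convex after enlarging $r$, and
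\begin{equation}\label{eq:Dq}
	D(\partial g)(\bar z,\bar y)=\partial q,
\end{equation}
see \cite[Theorem~13.40, Proposition~13.49]{RockafellarWets1998}. All subgradients of $q$ are then regular ones, and positive homogeneity of degree two gives
\begin{equation}\label{eq:Euler}
	\eta\in\partial q(w)\quad\Longrightarrow\quad\ip\eta w=2q(w).
\end{equation}

Let us show that Corollary~\ref{cor:composite} does not extend to the relative boundary of $\oY$.

\begin{example}\label{ex:boundary}
	Consider the finite, convex, semialgebraic function
	\[
		g(z):=\max(z_1,0)+\max(z_1+|z_2|^{3/2},0)^{4/3}
	\]
	on $\R^2$, and let $\bar z:=\bar y:=0$. The second summand is continuously differentiable, $\partial g(0)=[0,1]\times\{0\}$, and $\KK=\R_-\times\R$. For $w\in\KK$, the vectors $w_t:=(w_1-t^{1/2}|w_2|^{3/2},w_2)$ tend to $w$ and satisfy $g(tw_t)=0$. Thus, $g$ is twice epi-differentiable at $0$ for $0$ with $q=\delta_\KK$.

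	Let $f_0(x):=-x^2$, $F(x):=(0,x)$, and $\bar x:=0$, so that $\oY=[0,1]\times\{0\}$. All normals to $\KK$ have a vanishing second component, so (NC) holds by \eqref{eq:DY} and \eqref{eq:Dq}. Each small $y\in Y(v,u,x)$ satisfies $y_1\geq0$ and $\dist(y,\oY)=|y_2|=|v+2x|$, so (C) and (T) hold, too. However, for each $x>0$, we have
	\[
		\bigl(x,(\tfrac43\sqrt x,2x)\bigr)\in M(0,0),
	\]
	and (EB) fails.

	Deleting the second summand of $g$ changes neither $\oY$ nor $q$, and the error bound then holds, e.g., by Theorem~\ref{thm:classification} below. Consequently, no criterion in terms of $\oY$ and the graphical derivative at $\bar y$ can characterize (EB) at all multipliers.
\end{example}

\subsection{Outer functions for which noncriticality suffices}\label{sec:classification}

In this subsection, $g$ is twice epi-differentiable at $\bar z$ for $\bar y$. We consider three conditions which involve only $g$, $\bar z$, and $\bar y$.
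\begin{enumerate}[leftmargin=3.5em]
	\item[(P1)] The set $\partial g(\bar z)$ is convex polyhedral near $\bar y$.
	\item[(P2)] The function $q$ is finite on $\KK$. For all $w\in\KK$ and $\beta>q(w)$, there are vectors $w_t=w+O(t)$ with $\limsup_{t\downarrow0}\Delta_t(\bar y,w_t)\leq\beta$.
	\item[(P3)] For all $n\in\N$ and $A\in\R^{m\times n}$, we have
	\begin{equation}\label{eq:chain}
		\forall d\in\R^n\setminus\{0\}\colon\quad\partial(q\circ A)(d)\subset A^\top\partial q(Ad).
	\end{equation}
\end{enumerate}
Condition (P2) asks that the second subderivative can be approached along arcs of the form $\bar z+tw+O(t^2)$. It is a variant of parabolic regularity, see \cite[Definition~13.65]{RockafellarWets1998} and \cite{MohammadiSarabi2020}. Here is our second main result.

\begin{theorem}\label{thm:classification}
	Let $g$ be twice epi-differentiable at $\bar z$ for $\bar y$, and consider the following statements.
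	\begin{enumerate}
		\item Conditions \textup{(IC)} and \textup{(C)} hold for all admissible data.
		\item Noncriticality \textup{(NC)} and the error bound \textup{(EB)} are equivalent for all admissible data.
		\item Conditions \textup{(P1)} and \textup{(P2)} hold.
	\end{enumerate}
	Then we have $[\textup{(a)}\Longrightarrow\textup{(b)}\Longrightarrow\textup{(c)}]$ and $[\textup{(a)}\Longleftrightarrow\textup{(c)}\land\textup{(P3)}]$. If $q$ is Lipschitz continuous on bounded subsets of its domain, then \textup{(a)}, \textup{(b)}, and \textup{(c)} are equivalent.
\end{theorem}

The graph of $\partial g$ may be far from polyhedral here. For instance, let $\bar z=0$ and $g=\theta+h$, where $\theta$ is polyhedral and sublinear while $h$ is any finite convex function which is positively homogeneous of degree two, such as a squared norm. Then $q=h+\delta_\KK$, and (c) holds with $w_t:=w$. On the other hand, the function from Example~\ref{ex:boundary} satisfies (P1) and (P3), so (P2) is not redundant.

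The proof is split into several propositions. In their proofs, we assume
\[
	\bar z=0,\qquad\bar y=0,\qquad g(0)=0.
\]
This is achieved by replacing $g$, $F$, and $f_0$ with $g(\bar z+\cdot)-g(\bar z)-\ip{\bar y}{\cdot}$, $F-\bar z$, and $\LL(\cdot,\bar y)$, which merely translates the multipliers. Then $\nabla_x\LL(\bar x,y)=A^\top y$ and $\oY=\partial g(0)\cap\ker A^\top$.

\subsubsection{Sufficiency}

Condition (P2) enters through the following inequality.

\begin{lemma}\label{lem:limit}
	Assume \textup{(P2)}. Let $t_k\downarrow0$, $y'_k\to\bar y$, and $(w_k,\eta_k)\to(w,\eta)$ satisfy $y'_k+t_k\eta_k\in\partial g(\bar z+t_kw_k)$ for all $k\in\N$. Then each $w'$ which is orthogonal to all the vectors $y'_k-\bar y$ satisfies
	\[
		q(w')\geq\liminf_{k\to\infty}\Delta_{t_k}(y'_k,w_k)+\ip{\eta}{w'-w}-\tfrac r2\norm{w'-w}^2.
	\]
\end{lemma}
\begin{proof}
	As $\dom q\subset\KK$, we may assume $w'\in\KK$. Given $\beta>q(w')$, (P2) provides $w'_k=w'+O(t_k)$ with $\limsup_k\Delta_{t_k}(0,w'_k)\leq\beta$. By orthogonality,
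	\[
		\Delta_{t_k}(y'_k,w'_k)-\Delta_{t_k}(0,w'_k)=-\ip{y'_k}{w'_k-w'}/t_k\to0.
	\]
	For large $k$, \eqref{eq:prox} gives
	\[
		\Delta_{t_k}(y'_k,w'_k)\geq\Delta_{t_k}(y'_k,w_k)+\ip{\eta_k}{w'_k-w_k}-\tfrac r2\norm{w'_k-w_k}^2.
	\]
	It remains to let $k\to\infty$ and then $\beta\downarrow q(w')$.
\end{proof}

We first address calmness.

\begin{proposition}\label{prop:sufficiency_C}
	Under \textup{(P1)} and \textup{(P2)}, condition \textup{(C)} holds for all admissible data.
\end{proposition}
\begin{proof}
	By (P1), the cone $\KK$ is polyhedral, and $\partial g(0)$ agrees with $\KK^\circ$ near $0$. We claim that $\partial g$ is calm at $(0,0)$. Otherwise, there are $(z_k,y_k)\to(0,0)$ in $\gph\partial g$ with $t_k:=\dist(y_k,\KK^\circ)>k\norm{z_k}$. Moreau's decomposition gives $y_k=y'_k+t_k\eta_k$ with $y'_k\in\KK^\circ$ and a unit vector $\eta_k\in\KK\cap\{y'_k\}^\perp$. Since $\KK$ has finitely many faces, we may assume that $\KK\cap\{y'_k\}^\perp$ does not depend on $k$ and that $\eta_k$ converges to some $\eta$ in this face.

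	We have $w_k:=z_k/t_k\to0$ and $y'_k\in\Sigma$ for large $k$, so $\liminf_k\Delta_{t_k}(y'_k,w_k)\geq0$ by \eqref{eq:lower}. Lemma~\ref{lem:limit} with $w':=s\eta$ yields $s^2q(\eta)\geq s-\frac r2s^2$ for all $s>0$. This contradicts $q(\eta)<\infty$ and proves the claim.

	Consequently, for $y\in Y(v,u,x)$ near the reference point, both $\dist(y,\KK^\circ)$ and $\norm{A^\top y}=\norm{\nabla_x\LL(\bar x,y)}$ are bounded by a multiple of $\norm v+\norm u+\norm{x-\bar x}$. By Hoffman's lemma, so is the distance of $y$ to $\KK^\circ\cap\ker A^\top$, and this set agrees with $\oY$ near $0$.
\end{proof}

We state the result on inner calmness for fixed data, as it is useful without (P1) as well.

\begin{proposition}\label{prop:sufficiency_IC}
	Assume \textup{(P2)}, and fix admissible data for which $A=F'(\bar x)$ satisfies \eqref{eq:chain}. Suppose that
	\begin{equation}\label{eq:semistable}
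		t_k\downarrow0,\ \ w_k\to w,\ \ \oY\ni y'_k\to\bar y
		\quad\Longrightarrow\quad
		\liminf_{k\to\infty}\Delta_{t_k}(y'_k,w_k)\geq q(w).
	\end{equation}
	Then \textup{(C)} implies \textup{(IC)}. Moreover, \eqref{eq:semistable} holds whenever $\oY$ is convex polyhedral near $\bar y$.
\end{proposition}
\begin{proof}
	Let (C) hold. Take $t_k\downarrow0$, $y_k\to0$, $(v_k,u_k)=o(t_k)$, and $x_k=\bar x+t_kd+o(t_k)$ with $d\neq0$ and $y_k\in Y(v_k,u_k,x_k)$. Then $w_k:=(F(x_k)+u_k)/t_k\to Ad$. By (C), we can write $y_k=y'_k+t_k\eta_k$ with $y'_k\in\oY$ and, along a subsequence, $\eta_k\to\eta$. Since $A^\top y'_k=0$, we have
	\[
		v_k=\nabla_x\LL(\bar x,y_k)+t_kHd+o(t_k)=t_k(A^\top\eta_k+Hd)+o(t_k),
	\]
	so $Hd+A^\top\eta=0$. The range of $A$ is orthogonal to all $y'_k$. Hence, Lemma~\ref{lem:limit} and \eqref{eq:semistable} give
	\[
		\forall d'\in\R^n\colon\quad q(Ad')\geq q(Ad)+\ip{A^\top\eta}{d'-d}-\tfrac r2\norm{A(d'-d)}^2.
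	\]
	Thus, $q(Ad)$ is finite and $-Hd=A^\top\eta\in\partial(q\circ A)(d)$. By \eqref{eq:chain}, there is $\tilde\eta\in\partial q(Ad)$ with $Hd+A^\top\tilde\eta=0$. Now, \eqref{eq:DY} and \eqref{eq:Dq} show $(0,0,d)\in\dom DY$, which proves (IC).

	Let $\oY$ be convex polyhedral near $0$, and take sequences as in \eqref{eq:semistable}. As $\oY$ agrees with a cone near $0$, we have $y'_k=s_ky''_k$ for large $k$, where $0\leq s_k\to0$ and $y''_k\in\Sigma$. Since $\Delta_t(\cdot,w)$ is affine, \eqref{eq:lower} yields
	\[
		\Delta_{t_k}(y'_k,w_k)\geq(1-s_k)\Delta_{t_k}(0,w_k)-s_k\tfrac r2\norm{w_k}^2,
	\]
	and \eqref{eq:semistable} follows.
\end{proof}

Condition \eqref{eq:semistable} is a version, restricted to $\oY$, of the semi-stability of second subderivatives introduced in \cite{HangSarabi2023}.

\subsubsection{Necessity}

Every matrix $A\in\R^{m\times n}$ and every symmetric $H\in\R^{n\times n}$ arise from admissible data. Under our normalization, one can take $\bar x:=0$, $F(x):=Ax$, and $f_0(x):=\frac12\ip{x}{Hx}$. For these data, (EB) says that there is $\kappa>0$ with
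\begin{equation}\label{eq:EB_quadratic}
	\norm x+\dist(y,\partial g(0)\cap\ker A^\top)\leq\kappa\bigl(\norm{Hx+A^\top y}+\norm{z-Ax}\bigr)
\end{equation}
for all small $x$ and all small $(z,y)\in\gph\partial g$.

We use Mirkil's theorem \cite{Mirkil1957} in the following form: a closed convex cone in $\R^m$ is polyhedral if its orthogonal projection onto each subspace is closed. The passage from linear regularity to closed sums of polar cones in the next proof is standard, see \cite{BauschkeBorweinLi1999}.

\begin{proposition}\label{prop:necessity_P1}
	If \textup{(NC)} implies \textup{(EB)} for all admissible data, then $\partial g$ is calm at $(\bar z,\bar y)$, and \textup{(P1)} holds.
\end{proposition}
\begin{proof}
	Given a subspace $L\subset\R^m$, let $A$ be the orthogonal projector onto $L^\perp$, and let $H:=(r+1)I$. If $Hd+A^\top\eta=0$ and $\eta\in\partial q(Ad)$, then \eqref{eq:Euler} gives $(r+1)\norm d^2=-2q(Ad)\leq r\norm d^2$. Hence, (NC) holds, and \eqref{eq:EB_quadratic} with $x:=0$ yields
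	\[
		\dist(y,\partial g(0)\cap L)\leq\kappa_L\bigl(\dist(y,L)+\norm z\bigr)
	\]
	for some $\kappa_L>0$ and all small $(z,y)\in\gph\partial g$. For $L:=\R^m$, this is calmness of $\partial g$.

	Let $P:=\cone\Sigma$, so that $\KK=P^\circ$. Taking $z:=0$ above, we obtain by scaling and continuity
	\begin{equation}\label{eq:linear_regularity}
		\forall y\in\cl P\colon\quad\dist(y,P\cap L)\leq\kappa_L\dist(y,L).
	\end{equation}
	For $y\in\cl P$ and $L:=\R y$, the cone $P\cap L$ is closed, so \eqref{eq:linear_regularity} gives $y\in P$. Thus, $P$ is closed.

	Next, let $L$ be arbitrary and $\zeta\in(P\cap L)^\circ$. By \eqref{eq:linear_regularity}, we have $\ip\zeta y\leq\kappa_L\norm\zeta\dist(y,L)$ for all $y\in P$. The convex sum rule gives
	\[
		\zeta\in\partial\bigl(\kappa_L\norm\zeta\dist(\cdot,L)+\delta_P\bigr)(0)\subset L^\perp+\KK.
	\]
	Hence, $\KK+L^\perp=(P\cap L)^\circ$ is closed, and so is the projection $(\KK+L^\perp)\cap L$ of $\KK$ onto $L$. By Mirkil's theorem, $\KK$ and $P=\KK^\circ$ are polyhedral. Therefore, $P$ is generated by finitely many points of $\Sigma$. The convex hull of these points and the origin is a neighborhood of $0$ in $P$ and is contained in $\Sigma$. This proves (P1).
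\end{proof}

To obtain (P2), we must construct parabolic arcs from error bounds. The idea is that an error bound for a one-dimensional problem forbids a certain slope of the Moreau envelopes along a ray. By connectedness, the resulting inequality persists until the envelope parameter has order $t^2$.

\begin{proposition}\label{prop:necessity_P2}
	If \textup{(NC)} implies \textup{(EB)} for all admissible data, then \textup{(P2)} holds.
\end{proposition}
\begin{proof}
	The case $w=0$ is trivial, so, by homogeneity, we fix $w\in\KK$ with $\norm w=1$. Choose $\rho>r$, and let $\hat g$ be the convex function provided by Lemma~\ref{lem:convexification}. For scalars $x\geq0$ and $\lambda>0$, set
	\[
		e(x,\lambda):=\min_z\Bigl\{\hat g(z)+\frac1{2\lambda}\norm{z-xw}^2\Bigr\}.
	\]
	Let $z=z(x,\lambda)$ be the minimizer, and let $\zeta=\zeta(x,\lambda):=(xw-z)/\lambda\in\partial\hat g(z)$. By \cite[Theorem~2.26]{RockafellarWets1998}, both depend continuously on $(x,\lambda)$, and the derivative of $e(\cdot,\lambda)$ is $\ip w\zeta$. From $\hat g\geq0=\hat g(0)$, we get $e(0,\lambda)=0$ and
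	\begin{equation}\label{eq:prox_estimates}
		0\leq\hat g(z)\leq\ip\zeta z=x\ip w\zeta-\lambda\norm\zeta^2,\qquad\norm z\leq x.
	\end{equation}
	Whenever $x$ and $\zeta$ are small, Lemma~\ref{lem:convexification} gives
	\begin{equation}\label{eq:back_to_g}
		y:=\zeta-\rho z\in\partial g(z),\qquad\hat g(z)=g(z)+\tfrac\rho2\norm z^2.
	\end{equation}

	\emph{Step 1: $q(w)$ is finite.}
	By Proposition~\ref{prop:necessity_P1}, $\partial g$ is calm at $(0,0)$, say with constant $\kappa_0$. Fix $\lambda>0$. For all small $x>0$, \eqref{eq:back_to_g} applies, and $w\in\KK$ gives $\ip wy\leq\dist(y,\Sigma)\leq\kappa_0x$. Thus, $\ip w\zeta\leq cx$ with $c:=\kappa_0+\rho$. Now, \eqref{eq:prox_estimates} and \eqref{eq:back_to_g} yield $\Delta_x(0,z/x)\leq c$ and $\norm{z/x-w}^2\leq c\lambda$. As $\lambda$ is arbitrary, $q(w)\leq c$ follows.

	\emph{Step 2: a forbidden slope.}
	Let $\beta>q(w)$. Decreasing $\beta$ slightly if necessary, we may assume $\beta\neq q(-w)$. Consider the data $n:=1$, $A:=w$, and $H:=-2\beta$. If $d\neq0$ and $\eta\in\partial q(dw)$ satisfied $\ip w\eta=2\beta d$, then \eqref{eq:Euler} would give $\beta\in\{q(w),q(-w)\}$. Hence, (NC) holds, and \eqref{eq:EB_quadratic} provides $\kappa>0$ with
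	\begin{equation}\label{eq:EB_1d}
		|x|\leq\kappa\bigl(|\ip wy-2\beta x|+\norm{z-xw}\bigr)
	\end{equation}
	for all small $x$ and all small $(z,y)\in\gph\partial g$.

	Set $\gamma:=\beta+\rho/2$, which is positive since $q(w)\geq-r/2$. For $\delta>0$, consider the convex set
	\[
		\mathcal R:=\{(x,\lambda)\,|\,x>0,\ 2\gamma x^2/\delta^2\leq\lambda\leq\delta\}.
	\]
	If $(x,\lambda)\in\mathcal R$ and $\ip w\zeta\leq2\gamma x$, then \eqref{eq:prox_estimates} gives $\lambda\norm\zeta^2\leq2\gamma x^2$, so that
	\begin{equation}\label{eq:region}
		x^2\leq\frac{\delta^3}{2\gamma},\qquad\norm\zeta\leq\delta,\qquad\norm{z-xw}=\lambda\norm\zeta\leq\sqrt{2\gamma\delta}\,x.
	\end{equation}
	We fix $\delta$ so small that \eqref{eq:back_to_g} and \eqref{eq:EB_1d} apply at all such points, and that $\kappa(1+\rho)\sqrt{2\gamma\delta}<1$.

	Suppose that $\ip w\zeta=2\gamma x$ at some point of $\mathcal R$. Then $\ip wy-2\beta x=\rho\ip{w}{xw-z}$, and \eqref{eq:EB_1d} and \eqref{eq:region} give $x\leq\kappa(1+\rho)\sqrt{2\gamma\delta}\,x<x$, which is absurd. Thus, the continuous function $\ip w\zeta-2\gamma x$ is either positive on all of $\mathcal R$ or negative on all of $\mathcal R$.

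	\emph{Step 3: the parabolic arc.}
	Suppose that the sign is positive. Integration over $x\in(0,t]$ with $\lambda:=\delta$ gives $e(t,\delta)\geq\gamma t^2$ for small $t>0$. As $\hat g\leq g+\frac\rho2\norm\cdot^2$ on $\varepsilon\B$, we obtain
	\[
		\Delta_t(0,w')+\tfrac\rho2\norm{w'}^2+\tfrac1{2\delta}\norm{w'-w}^2\geq\gamma
	\]
	for small $t$ and $w'$ near $w$. This yields $q(w)\geq\beta$, a contradiction.

	Hence, the sign is negative. For small $t>0$, set $\lambda_t:=2\gamma t^2/\delta^2$. Then $(0,t]\times\{\lambda_t\}\subset\mathcal R$, and integration gives $e(t,\lambda_t)\leq\gamma t^2$. Let $w_t:=z(t,\lambda_t)/t$. From \eqref{eq:region} and \eqref{eq:back_to_g}, we get
	\[
		\norm{w_t-w}\leq\frac{\lambda_t\delta}{t}=\frac{2\gamma}{\delta}\,t,\qquad
		\Delta_t(0,w_t)+\tfrac\rho2\norm{w_t}^2=\frac{\hat g(tw_t)}{t^2}\leq\gamma.
	\]
	Therefore, $w_t=w+O(t)$ and $\limsup_{t\downarrow0}\Delta_t(0,w_t)\leq\beta$.
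\end{proof}

It remains to deal with the chain rule.

\begin{proposition}\label{prop:necessity_P3}
	If \textup{(IC)} holds for all admissible data, then \textup{(P3)} holds.
\end{proposition}
\begin{proof}
	Let $d\neq0$ and $\xi\in\partial(q\circ A)(d)$. Convexity of $q+\frac r2\norm\cdot^2$ gives
	\begin{equation}\label{eq:xi}
		\forall d'\in\R^n\colon\quad q(Ad')+\tfrac r2\norm{Ad'-Ad}^2-\ip{\xi}{d'-d}\geq q(Ad).
	\end{equation}
	For $k\in\N$, let $(d_k,w_k)$ minimize the lsc function
	\[
		(d',w)\mapsto q(w)+\tfrac r2\norm{w-Ad}^2-\ip\xi{d'-d}+\tfrac12\norm{d'-d}^2+\tfrac k2\norm{w-Ad'}^2
	\]
	over $(d,Ad)+\B$. The minimal value is at most $q(Ad)$, so $w_k-Ad_k\to0$. By lower semicontinuity and \eqref{eq:xi}, we obtain $(d_k,w_k)\to(d,Ad)$. For large $k$, Fermat's rule gives
	\[
		\eta_k:=r(Ad-w_k)+k(Ad_k-w_k)\in\partial q(w_k),\qquad kA^\top(Ad_k-w_k)=\xi+d-d_k,
	\]
	and so $A^\top\eta_k\to\xi$. By \eqref{eq:Dq}, we can choose $t_k\downarrow0$ and $(\tilde w_k,\tilde\eta_k)$ within distance $1/k$ of $(w_k,\eta_k)$ such that $t_k\tilde\eta_k\in\partial g(t_k\tilde w_k)$ and $t_k\tilde\eta_k\to0$.

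	As $d\neq0$, there is a symmetric matrix $H$ with $Hd=-\xi$. For the data given by $A$ and $H$, we have
	\[
		t_k\tilde\eta_k\in Y\bigl(t_k(A^\top\tilde\eta_k-\xi),\,t_k(\tilde w_k-Ad),\,t_kd\bigr).
	\]
	Thus, (IC) yields $(0,0,d)\in\dom DY$. By \eqref{eq:DY} and \eqref{eq:Dq}, this means $\xi\in A^\top\partial q(Ad)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
	Theorem~\ref{thm:BM} gives $[\textup{(a)}\Longrightarrow\textup{(b)}]$. Propositions~\ref{prop:necessity_P1} and~\ref{prop:necessity_P2} give $[\textup{(b)}\Longrightarrow\textup{(c)}]$, and Proposition~\ref{prop:necessity_P3} gives $[\textup{(a)}\Longrightarrow\textup{(P3)}]$. Under (P1), the set $\oY$ is convex polyhedral near $\bar y$ for all admissible data. Hence, $[\textup{(c)}\land\textup{(P3)}\Longrightarrow\textup{(a)}]$ follows from Propositions~\ref{prop:sufficiency_C} and~\ref{prop:sufficiency_IC}.

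	Finally, let (c) hold, and let $q$ be Lipschitz continuous on bounded subsets of $\dom q=\KK$. A Lipschitz continuous convex function on a convex set has a finite convex extension to the whole space. Thus, on each ball, $q+\frac r2\norm\cdot^2$ is the sum of a finite convex function and the polyhedral function $\delta_\KK$. The sum and chain rules in \cite[Theorems~23.8 and~23.9]{Rockafellar1970} then yield (P3).
\end{proof}

\subsection{Decomposable functions without nondegeneracy}\label{sec:decomposable}

Let $g$ be $C^2$-decomposable at $\bar z$, see \cite{Shapiro2003} and \cite[Definition~3.1]{OuyangMilzarek2023}. This means that $g(z)=g(\bar z)+\theta(\Xi(z))$ near $\bar z$, where $\theta\colon\R^\nu\to\overline\R$ is proper, lsc, and sublinear, $\Xi$ is twice continuously differentiable with $\Xi(\bar z)=0$, and $B:=\Xi'(\bar z)$ satisfies Robinson's condition
\begin{equation}\label{eq:Robinson}
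	B\R^m+\dom\theta=\R^\nu.
\end{equation}
Condition \eqref{eq:Robinson} is void if $\theta$ is finite. It is weaker than the nondegeneracy condition of \cite{BenkoMehlitz2026}, which requires $B^\top$ to be injective on the subspace parallel to $\partial\theta(0)$.

By \cite[Propositions~3.5 and~3.7]{OuyangMilzarek2023}, such a function is continuously prox-regular and twice epi-differentiable at $\bar z$ for $\bar y$, we have $\partial g(\bar z)=B^\top\partial\theta(0)$, and
\begin{equation}\label{eq:q_decomposable}
	q=q_0+\delta_\KK,\qquad q_0(w):=\max_{\mu\in\Lambda}\ip{\mu}{b(w)}.
\end{equation}
Here, $b(w):=\frac12\Xi''(\bar z)[w,w]$, $\KK=\{w\,|\,\theta(Bw)=\ip{\bar y}w\}$, and $\Lambda:=\{\mu\in\partial\theta(0)\,|\,B^\top\mu=\bar y\}$. By \eqref{eq:Robinson}, a subset of $\partial\theta(0)$ is bounded whenever its image under $B^\top$ is bounded. In particular, $\Lambda$ is compact, so $q_0$ is a finite convex function up to a multiple of $\norm\cdot^2$.

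\begin{corollary}\label{cor:decomposable}
	Let $g$ be $C^2$-decomposable at $\bar z$.
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item Conditions \textup{(NC)} and \textup{(EB)} are equivalent for all admissible data if and only if $\partial g(\bar z)$ is convex polyhedral near $\bar y$.
		\item For admissible data with $\bar y\in\ri\oY$, \textup{(EB)} holds if and only if \textup{(NC)} holds and $\KK^\circ\cap\ker A^\top\subset T_{\oY}(\bar y)$.
		\item Consider admissible data for which \textup{(C)} holds and $A^\top\KK^\circ$ is closed. If $\Lambda$ is a singleton, or if $\oY$ is convex polyhedral near $\bar y$, then \textup{(NC)} and \textup{(EB)} are equivalent.
	\end{enumerate}
\end{corollary}
\begin{proof}
	We first verify (P2) by the usual construction of parabolic arcs, cf.\ \cite{MohammadiSarabi2020}. Let $w\in\KK$, $b:=b(w)$, and $\beta>q(w)$. By Fenchel duality, which applies due to \eqref{eq:Robinson}, we have $q(w)=\inf_s\{\theta(Bs+b)-\ip{\bar y}s\}$. Choose $s$ with $\theta(Bs+b)-\ip{\bar y}s<\beta$, and set $\alpha_t:=t\ip{\bar y}w+t^2\theta(Bs+b)$. Sublinearity gives $(tBw+t^2(Bs+b),\alpha_t)\in\epi\theta$. Hence, $(\Xi(\bar z+tw+t^2s),\alpha_t)$ has distance $o(t^2)$ from $\epi\theta$.

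	By \eqref{eq:Robinson} and Robinson's stability theorem, see \cite[Theorem~2.87]{BonnansShapiro2000}, the system $(\Xi(z),\alpha)\in\epi\theta$ is metrically regular at $(\bar z,0)$. Thus, there are $w_t=w+ts+o(t)$ with $\theta(\Xi(\bar z+tw_t))\leq\alpha_t+o(t^2)$. This gives $\limsup_{t\downarrow0}\Delta_t(\bar y,w_t)\leq\beta$, and (P2) holds.

	Assertion (i) now follows from Theorem~\ref{thm:classification} and \eqref{eq:q_decomposable}. Assertion (ii) follows from Corollary~\ref{cor:composite}, since $\partial q(0)=\KK^\circ$.

	To prove (iii), we apply Proposition~\ref{prop:sufficiency_IC} and Theorem~\ref{thm:BM}. For $Ad\in\KK$, closedness of $A^\top\KK^\circ$ gives
	\[
		N_{A^{-1}\KK}(d)=(A^\top\KK^\circ)\cap\{d\}^\perp=A^\top N_\KK(Ad),
	\]
	so \eqref{eq:chain} follows from \eqref{eq:q_decomposable} and convex calculus. It remains to check \eqref{eq:semistable} if $\Lambda=\{\bar\mu\}$. For $w\notin\KK$, it follows from \eqref{eq:lower}. For $w\in\KK$, write $y'_k=B^\top\mu_k$ with $\mu_k\in\partial\theta(0)$. Then $\mu_k$ is bounded, so $\mu_k\to\bar\mu$, and
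	\[
		\Delta_{t_k}(y'_k,w_k)\geq\ip{\mu_k}{\Xi(\bar z+t_kw_k)-t_kBw_k}/t_k^2\to\ip{\bar\mu}{b(w)}=q(w).\qedhere
	\]
\end{proof}

\begin{remark}
	Assertion (iii) contains \cite[Theorem~4.11]{BenkoMehlitz2026}. Nondegeneracy makes $\Lambda$ a singleton, and the calmness assumption made there is equivalent to (C) by \cite[Corollary~4.6]{BenkoMehlitz2026}. The remaining assumption is closedness of $\mathcal S:=\KK^\circ-(\KK^\circ\cap\ker A^\top)$, see \cite[Remark~4.13]{BenkoMehlitz2026}. By scaling, (C) gives $\dist(\eta,\KK^\circ\cap\ker A^\top)\leq\kappa\norm{A^\top\eta}$ for all $\eta\in\KK^\circ$. Thus, each bounded sequence in $A^\top\KK^\circ=A^\top\mathcal S$ is the image of a bounded sequence in $\mathcal S$, and $A^\top\KK^\circ$ is closed.
\end{remark}

Let us illustrate assertion (i) for the indicator function of the cone of positive semidefinite matrices. Here, $\partial g(\bar z)$ is isomorphic to the semidefinite cone of order $j:=\dim\ker\bar z$. For $j\geq2$, that cone is not polyhedral near any of its boundary points. Consequently, noncriticality is equivalent to the error bound for all nonlinear semidefinite programs with the given pair $(\bar z,\bar y)$ exactly if $j\leq1$ or if $\bar z$ and $\bar y$ are strictly complementary.

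\section{Conclusions}\label{sec:conclusions}

For hypomonotone systems, the two calmness-type conditions in the theorem of Benko and Mehlitz reduce, on the relative interior of the multiplier set, to one inclusion for the graphical derivative. The error bound and its modulus can then be read off from this derivative. For arbitrary multipliers, we have identified the continuously prox-regular, twice epi-differentiable outer functions which make both conditions automatic. The polyhedrality needed for this is that of a single value of the subdifferential, and it is necessary.

Two questions are left open. Our classification uses prox-regularity in both directions, so it does not address outer functions arising from disjunctive constraints. Moreover, for an individual problem and a multiplier on the relative boundary, we obtain only sufficient conditions for weak inner calmness. By Example~\ref{ex:boundary}, an exact criterion in that case needs more information than the multiplier set and the graphical derivative at the reference point.

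\begin{thebibliography}{99}\small

\bibitem{AubinFrankowska1990}
J.-P.~Aubin and H.~Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, 1990.

\bibitem{BauschkeBorweinLi1999}
H.~H.~Bauschke, J.~M.~Borwein, and W.~Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math. Program.} 86 (1999), 135--160.

\bibitem{BenkoMehlitz2026}
M.~Benko and P.~Mehlitz, On error bounds and noncritical Lagrange multipliers, arXiv preprint, October 2026.

\bibitem{BonnansShapiro2000}
J.~F.~Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{Choquet1948}
G.~Choquet, Convergences, \emph{Ann. Univ. Grenoble} 23 (1947--48), 57--112.

\bibitem{DontchevRockafellar2014}
A.~L.~Dontchev and R.~T.~Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

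\bibitem{HangSarabi2023}
N.~T.~V.~Hang and E.~Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv:2307.15627.

\bibitem{Izmailov2005}
A.~F.~Izmailov, On the analytical and numerical stability of critical Lagrange multipliers, \emph{Comput. Math. Math. Phys.} 45 (2005), 930--946.

\bibitem{IzmailovSolodov2012}
A.~F.~Izmailov and M.~V.~Solodov, Stabilized SQP revisited, \emph{Math. Program.} 133 (2012), 93--120.

\bibitem{IzmailovSolodov2015}
A.~F.~Izmailov and M.~V.~Solodov, Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it, \emph{TOP} 23 (2015), 1--26.

\bibitem{LiuPan2018}
Y.~Liu and S.~Pan, Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions, arXiv:1802.01277.

\bibitem{Mirkil1957}
H.~Mirkil, New characterizations of polyhedral cones, \emph{Canad. J. Math.} 9 (1957), 1--4.

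\bibitem{MohammadiSarabi2020}
A.~Mohammadi and M.~E.~Sarabi, Twice epi-differentiability of extended-real-valued functions with applications in composite optimization, \emph{SIAM J. Optim.} 30 (2020), 2379--2409.

\bibitem{MordukhovichSarabi2018}
B.~S.~Mordukhovich and M.~E.~Sarabi, Critical multipliers in variational systems via second-order generalized differentiation, \emph{Math. Program.} 169 (2018), 605--648.

\bibitem{MordukhovichSarabi2019}
B.~S.~Mordukhovich and M.~E.~Sarabi, Criticality of Lagrange multipliers in variational systems, \emph{SIAM J. Optim.} 29 (2019), 1524--1557.

\bibitem{OuyangMilzarek2023}
W.~Ouyang and A.~Milzarek, Variational properties of decomposable functions. Part~I: Strict epi-calculus and applications, arXiv:2311.07267.

\bibitem{PoliquinRockafellar1996}
R.~A.~Poliquin and R.~T.~Rockafellar, Prox-regular functions in variational analysis, \emph{Trans. Amer. Math. Soc.} 348 (1996), 1805--1838.

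\bibitem{Rockafellar1970}
R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Rockafellar2019}
R.~T.~Rockafellar, Variational convexity and the local monotonicity of subgradient mappings, \emph{Vietnam J. Math.} 47 (2019), 547--561.

\bibitem{RockafellarWets1998}
R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Sarabi2022}
M.~E.~Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, \emph{Set-Valued Var. Anal.} 30 (2022), 1--37.

\bibitem{Shapiro2003}
A.~Shapiro, On a class of nonsmooth composite functions, \emph{Math. Oper. Res.} 28 (2003), 677--692.

\bibitem{ZhangZhang2018}
T.~Zhang and L.~Zhang, Critical multipliers in semidefinite programming, arXiv:1801.02218.

\bibitem{ZhengDing2026}
X.~Zheng and C.~Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632.

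\end{thebibliography}

\end{document}
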